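# On the Sufficiency of 2-Closedness for First Order Invariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheapest networks invariant to a permutation group $G\le S_n$ use only first order tensors. They can be universal only if $G$ is 2-closed, and a recent example with $n=15$ shows that this condition is not always sufficient. We ask: for which input dimensions $n$ is it sufficient for every transitive group? The answer is arithmetic. For $n>26$ it is sufficient exactly when $n$ is a prime, or twice a prime that is not the number of points of a projective space of dimension at least two over a finite field. We also determine, for every $n$, which groups of cyclic shifts and dilations have universal first order networks: those that are 2-closed modulo each prime power dividing $n$. The main step is a degree argument for polynomials modulo $p$. It also shows that every equitable partition of a vertex-transitive graph of prime order is an orbit partition.

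## 1 Introduction

A standard way to build a symmetry into a neural network is to tie the weights of its linear layers. When the hidden features are indexed by the same $n$ positions as the input, the network is said to be of *first order*. Convolutional networks and networks on sets are of this kind. Higher order features are more expressive, but order $k$ costs $n^k$ numbers per channel.

Maron et al. (2019) showed that first order $G$-invariant networks can approximate all continuous $G$-invariant functions only if $G$ is *2-closed*, meaning that no larger group ties the weights in the same way. This condition can be read off a single layer, so it is useful to know when it settles the matter. We ask in which dimensions $n$ it does so for all transitive groups.

First order universality is known for the symmetric group (Zaheer et al., 2017; Qi et al., 2017), for translation groups (Yarotsky, 2018), and for all regular actions (Ravanbakhsh, 2020). In these cases either the order of the coordinates is irrelevant, or one filter can tell all coordinates apart. In the other direction, Pál (2026) showed that $S_6$ acting on $15$ pairs is 2-closed but not first order universal. Our positive results concern groups between the two known extremes. One example has three weights per filter, and its networks must nevertheless recover the arrangement of $n$ coordinates up to $n(n-1)/2$ symmetries.

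The closest positive result comes from graph theory. Kluge (2022) analyzed color refinement on circulant graphs of prime order after some vertices have been given unique colors. A network has no such marked vertex, and its input may repeat every value many times. We show that in prime degree it can always find one, unless the input is constant or the group is 2-transitive.

We first translate universality into a statement about colorings and prove that 2-closedness suffices in prime degree. We then classify the dimensions in which it suffices, leaving five small values undecided. Finally, we treat shifts and dilations of signals of arbitrary length.

## 2 Preliminaries and main results

Let $G$ be a group of permutations of a set $\Omega$ of size $n$. It acts on $\mathbb R^{\Omega\times a}$ by permuting the first index. Fix a continuous non-polynomial activation $\sigma$, so that perceptrons with one hidden layer are universal (Leshno et al., 1993).

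**Definition 1.** A *first order $G$-invariant network* is a function
$$F=m\circ\rho\circ L_\ell\circ\sigma\circ\cdots\circ\sigma\circ L_1$$
on $\mathbb R^\Omega$. Here the $L_i:\mathbb R^{\Omega\times a_{i-1}}\to\mathbb R^{\Omega\times a_i}$ are affine and equivariant, $\rho$ is affine and invariant, and $m$ is a multi-layer perceptron (MLP). We call $G$ *first order universal* if such networks approximate every continuous $G$-invariant function uniformly on compact sets.

An *orbital* is an orbit $R$ of $G$ on $\Omega^2$. We write
$$R(u)=\{v:(u,v)\in R\},\qquad (A_Rf)(u)=\sum_{v\in R(u)}f(v).$$
The operators $A_R$ form a basis of the equivariant linear maps of $\mathbb R^\Omega$.

**Definition 2.** The *2-closure* $G^{(2)}$ is the group of all permutations preserving every orbital. The group $G$ is *2-closed* if $G=G^{(2)}$.

By Theorem 3 of Maron et al. (2019), a first order universal group is 2-closed. Our first result is a converse.

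**Theorem 1.** *A transitive group of prime degree is first order universal if and only if it is 2-closed.*

Call a prime *projective* if it equals $(r^k-1)/(r-1)$ for a prime power $r$ and some $k\ge3$. The first examples are $7,13,31,73$.

**Theorem 2.** *Let $n\ge2$ and $n\notin\{9,10,14,22,26\}$. Every transitive 2-closed group of degree $n$ is first order universal if and only if $n$ is a prime or twice a non-projective prime.*

In particular, the smallest transitive counterexample has degree $8$. The case $n=2p$ uses two consequences of the classification of finite simple groups. Our other proofs do not use it.

For a subgroup $H\le\mathbb Z_n^*$ and a divisor $q$ of $n$, let $H_q$ be the image of $H$ modulo $q$, and put
$$\mathrm{Aff}(q,H)=\{t\mapsto ht+b:\ h\in H_q,\ b\in\mathbb Z_q\}.$$
A first order $\mathrm{Aff}(n,H)$-invariant network is a cyclic convolutional network whose filters satisfy $w(ht)=w(t)$ for $h\in H$. We call a prime power $q=p^k$ dividing $n$ *bad* in three cases:

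1. $q$ is a prime at least $5$ or $q=8$, and $H_q=\mathbb Z_q^*$;
2. $p$ is odd, $k\ge2$, and $1+q/p\in H_q$;
3. $p=2$, $k\ge4$, and $1+q/4\in H_q$.

**Theorem 3.** *For every $n$ and every $H\le\mathbb Z_n^*$, the following are equivalent:*

*(a) $\mathrm{Aff}(n,H)$ is first order universal.*

*(b) $\mathrm{Aff}(q,H)$ is 2-closed for every prime power $q$ dividing $n$.*

*(c) No prime power dividing $n$ is bad.*

## 3 Universality and colorings

A *coloring* is a map $c$ from $\Omega$ to any set, and its *classes* are its nonempty fibers. For $S\subseteq\Omega$, let $c[S]$ be the multiset of colors on $S$. Let $K_c=\{g\in G:c\circ g=c\}$.

**Definition 3.** A pair of colorings $(c,c')$ is a *match* for $G$ if they have a color in common and
$$c(u)=c'(u')\ \Longrightarrow\ c[R(u)]=c'[R(u')]\quad\text{for every orbital }R.$$

Taking $R$ inside the diagonal shows that such points $u,u'$ lie in one orbit. Each orbit is a union of sets $R(u)$, so it carries the same multiset of colors under $c$ and $c'$. It follows that $(c,c)$ and $(c',c')$ are matches too. Composing either coloring with an element of $G$ gives another match. Moreover, there are integer matrices $M_R$, indexed by the colors, such that
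$$A_R(\psi\circ c)=(M_R\psi)\circ c,\qquad A_R(\psi\circ c')=(M_R\psi)\circ c' \tag{1}$$
for every function $\psi$ on the colors, with values in any field.

The next statement is the usual link between approximation and color refinement (Chen et al., 2019; Azizian & Lelarge, 2021), written for an arbitrary group. Its proof is in the appendix.

**Proposition 1.** *$G$ is first order universal if and only if every match satisfies $c=c'\circ g$ for some $g\in G$.*

For inductive arguments we need to prescribe one value of $g$.

**Definition 4.** $G$ is *tame* if, for every match $(c,c')$ and all $u,u'$ with $c(u)=c'(u')$, some $g\in G$ satisfies $g(u)=u'$ and $c=c'\circ g$.

A tame group is first order universal. Applying the definition to $(c,c)$ shows also that the classes of $c$ are the orbits of $K_c$.

Symmetric groups are tame, because $c[\Omega]=c'[\Omega]$. Regular groups are tame, because each $R(u)$ is a single point. The dihedral group on $\mathbb Z_n$ is tame as well. Indeed, after shifts and a reflection we may assume $u=u'=0$ and $c(1)=c'(1)$. Comparing the two neighbors of $j$ then gives $c(j+1)=c'(j+1)$ by induction.

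A *block* is a set $\Delta$ such that each $g\Delta$ equals $\Delta$ or is disjoint from it. This includes the orbits of $G$. For a normal subgroup $N$, let $\bar u=Nu$, let $\bar G$ be the group induced on the $N$-orbits, and define the *quotient coloring* $\bar c(\bar u)=c[Nu]$.

**Lemma 1.** *Let $(c,c')$ be a match with $c(u)=c'(u')$.*

*(a) If $u,u'$ lie in a block $\Delta$, the restrictions to $\Delta$ form a match for the group induced on $\Delta$ by its stabilizer.*

*(b) $(\bar c,\bar c')$ is a match for $\bar G$, and $\bar c(\bar u)=\bar c'(\bar u')$. The classes of $\bar c$ are the images of the classes of $c$.*

*(c) If $\bar G$ is tame and $c$ is constant on $N$-orbits, some $g\in G$ satisfies $g(u)=u'$ and $c=c'\circ g$.*

*Furthermore, (d) if $G$ is first order universal, then so is $\bar G$.*

*Proof.* (a) The orbitals of the induced group are the nonempty sets $R\cap\Delta^2$. For these $R$ we have $R(v)\subseteq\Delta$ whenever $v\in\Delta$.

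(b) The relation of lying in one $N$-orbit is a union of orbitals. Hence the color of a point determines the quotient color of its $N$-orbit, by the same rule for $c$ and $c'$. Conversely, two $N$-orbits with equal quotient colors contain points of equal color. This proves the statement about classes. Apply Definition 3 at two such points to the preimage of an orbital of $\bar G$, and divide the multiplicities by the common size of the $N$-orbits involved. This gives the condition for $(\bar c,\bar c')$.

(c) By (b), $c'$ is also constant on $N$-orbits. Lift the element supplied by tameness of $\bar G$, and correct its value at $u$ by an element of $N$.

(d) The stabilizer of $\bar v$ is $NG_v$. So if $\bar R$ is the image of an orbital $R$, then $R(v)$ maps onto $\bar R(\bar v)$ with fibers whose size depends only on $R$. Every match for $\bar G$ therefore pulls back to a match for $G$. Now use Proposition 1. ∎

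**Lemma 2.** *Let $G$ be transitive and preserve a partition into two blocks. Let $G_0$ be the subgroup fixing both blocks. Then $G$ is tame if and only if $G_0$ is tame.*

*Proof.* Label the blocks by $\varepsilon=\pm1$. Point stabilizers lie in $G_0$, so each orbital $R$ of $G$ splits into two orbitals of $G_0$ according to the label of the first point. The product $\varepsilon(v)\varepsilon(w)$ is constant for $(v,w)\in R$.

Suppose $G_0$ is tame and $(c,c')$ is a match for $G$. We may assume $u'=u$. Then $((c,\varepsilon),(c',\varepsilon))$ is a match for $G_0$, which gives the required element. Conversely, a match for $G_0$ is a match for $G$ in which points of equal color lie in the same block. An element taking $u$ to $u'$ then belongs to $G_0$. ∎

## 4 Universality in prime degree

By Burnside's theorem, a transitive group of prime degree $p$ is either 2-transitive or conjugate to $\mathrm{Aff}(p,H)$ with $H\ne\mathbb F_p^*$ (Dixon & Mortimer, 1996). The only 2-closed 2-transitive group is $S_p$. The following proposition therefore shows that every transitive 2-closed group of prime degree is tame, which proves Theorem 1.

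**Proposition 2.** *If $H$ is a proper subgroup of $\mathbb F_p^*$, then $\mathrm{Aff}(p,H)$ is tame.*

Although networks compute with real numbers, identity (1) holds modulo $p$. The use of degrees of polynomials over $\mathbb F_p$ follows polynomial proofs of Burnside's theorem (Wielandt, 1969; Müller, 2005). The proof has three parts:

(i) The functions of the color are generated by one polynomial of small degree.

(ii) This polynomial is a shifted power.

(iii) The two colorings differ by an element of the group.

### 4.1 Proof of Proposition 2

Let $d=|H|$, so that $2d\le p-1$. Let $(c,c')$ be a match. If $c$ is constant, a shift suffices, so assume it is not. Define algebras of $\mathbb F_p$-valued functions
$$B=\{\psi\circ c\},\qquad B'=\{\psi\circ c'\},$$
and the isomorphism $\varphi(\psi\circ c)=\psi\circ c'$. We identify functions on $\mathbb F_p$ with polynomials of degree at most $p-1$.

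**Part (i).** By (1), the operator
$$Tf(t)=\sum_{h\in H}f(t+h)-d\,f(t)$$
preserves $B$ and $B'$ and commutes with $\varphi$. The sum $\sum_{h\in H}h^j$ is $d$ if $d\mid j$ and is zero otherwise. Hence
$$T(t^k)=d\sum_{j\ge1}\binom{k}{jd}t^{k-jd}.$$
So $T$ kills polynomials of degree below $d$ and lowers every other degree by exactly $d$.

Let $D$ be the set of degrees in $\{1,\dots,d\}$ attained in $B$. Applying $T$ repeatedly shows that every positive degree in $B$ is congruent modulo $d$ to an element of $D$. In particular $D$ is nonempty.

If $i,j\in D$, then $i+j\le p-1$, so multiplication gives an element of $B$ of degree $i+j$. Thus $D$ is closed under addition modulo $d$. It follows that $D=\{e,2e,\dots,d\}$ for a divisor $e$ of $d$, and all degrees in $B$ are multiples of $e$.

Choose a monic $f\in B$ of degree $e$ and put $\nu=(p-1)/e\ge2$. Then $1,f,\dots,f^\nu$ is a basis of $B$. The classes of $c$ are therefore the fibers of $f$, and there are exactly $\nu+1$ of them.

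**Part (ii).** Polynomials with so few values are known. We include a proof in the appendix.

**Lemma 3** (Carlitz et al., 1961). *Let $p-1=e\nu$ with $\nu\ge2$. A monic polynomial of degree $e$ that takes exactly $\nu+1$ values on $\mathbb F_p$ has the form $(t-a)^e+\gamma$.*

After shifting $c$, the algebra $B$ is thus generated by $t^e$. The same holds for $B'$ after shifting $c'$, with the same $e$ because $\dim B=\dim B'$. The classes of $c$ are the orbits of the subgroup of $H$ of order $e$. So it remains only to find some $g\in\mathrm{Aff}(p,H)$ with $c'=c\circ g$; that subgroup can then be used to prescribe its value at one point.

**Part (iii).** A function $f$ has degree at most $d$ exactly when $Tf$ is constant, and $\varphi$ preserves this property. Put $f_1=\varphi(t^e)$. For $j\le d/e$, the function $f_1^j=\varphi(t^{ej})$ has degree at most $d$.

A product of two polynomials of degree at most $d$ needs no reduction modulo $t^p-t$. Induction on $j$ therefore gives $(d/e)\deg f_1\le d$. Since $f_1\in B'$ is not constant,
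$$f_1=\alpha t^e+\beta,\qquad\alpha\ne0.$$
Now $T(t^d)=d$ and $T(f_1^{d/e})=d\alpha^{d/e}$. Hence $\alpha^{d/e}=1$, that is, $\alpha=h^e$ for some $h\in H$.

If $e=1$, take $g(t)=ht+\beta$. If $e>1$, then $\{0\}$ is the only class of size one in either coloring. Thus $c(0)=c'(0)$ and $\beta=0$, and we take $g(t)=ht$. In both cases $\varphi(t^e)=g(t)^e$. Since $t^e$ generates $B$, this gives $c'=c\circ g$. ∎

### 4.2 Relation to Kluge (2022)

A partition of the vertices of a graph is *equitable* if the number of neighbors that a vertex has in each class depends only on its own class. Kluge proved that circulant graphs of prime order have the Tinhofer property, which concerns the partitions obtained by individualizing vertices and refining. Proposition 2 covers all equitable partitions. In the terminology of Arvind et al. (2017), it gives the stronger Godsil property.

**Corollary 1.** *Every equitable partition of a vertex-transitive graph of prime order is the orbit partition of a group of automorphisms.*

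*Proof.* The graph is a circulant on $\mathbb F_p$ with some connection set $S$. We may assume it is neither empty nor complete, so that $H=\{h:hS=S\}$ is proper. With $\omega=e^{2\pi i/p}$, the eigenvalues of the adjacency matrix $A$ are $\sum_{s\in S}\omega^{\xi s}$ for $\xi\in\mathbb F_p$. The numbers $\omega,\dots,\omega^{p-1}$ are linearly independent over $\mathbb Q$, so there are $1+(p-1)/|H|$ distinct eigenvalues. This is the number of orbitals of $\mathrm{Aff}(p,H)$, so each $A_R$ is a polynomial in $A$. An equitable partition therefore gives a match $(c,c)$, and Proposition 2 applies. ∎

## 5 The dimensions in which 2-closedness suffices

### 5.1 Twice a prime

We use two facts that depend on the classification of finite simple groups.

- A primitive group of degree $2p$, with $p\ne5$ prime, is 2-transitive (Cameron, 1981; Liebeck & Saxl, 1985).
- If a group has two faithful transitive actions of prime degree $p$ with non-conjugate point stabilizers, then $p=11$ or $p$ is projective (Cameron, 1981; Guralnick, 1983).

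**Proposition 3.** *Let $p\notin\{5,11\}$ be a non-projective prime. Every transitive 2-closed group $G$ of degree $2p$ is tame.*

*Proof.* For $p=2$ the group is regular, dihedral or symmetric, so let $p$ be odd. If $G$ is primitive, it is 2-transitive and equals $S_{2p}$. Two cases remain.

*Two blocks $\Omega_0,\Omega_1$ of size $p$.* The subgroup $G_0$ fixing both is 2-closed, since its 2-closure lies in $G$ and fixes both. By Lemma 2 it suffices to show that $G_0$ is tame. Let $J_i$ be the group it induces on $\Omega_i$.

Suppose $G_0$ is not faithful on one block. The kernel acts on the other block as a nontrivial normal subgroup of a primitive group, hence transitively. So $\Omega_0\times\Omega_1$ is a single orbital, and $J_0^{(2)}\times J_1^{(2)}$ preserves all orbitals. Thus $G_0=J_0\times J_1$ with both factors 2-closed, hence tame. Apply Lemma 1(a) to each block.

Otherwise both actions are faithful, and by the second fact they are isomorphic. So $G_0$ is $J_0$ acting on two copies of $\Omega_0$. The same action of $J_0^{(2)}$ preserves all orbitals, so $J_0$ is 2-closed and tame. In a match, the color of a point determines the color of its copy. It therefore suffices to apply Lemma 1(a) to the block containing $u$.

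*$p$ blocks of size two.* Let $\bar G$ be the group induced on the blocks, and let $\pi\in G$ have order $p$. The kernel of the action on blocks is a 2-group. Hence $\pi$ has two cycles, each meeting every block once. Let $\varepsilon$ be $1$ on one cycle and $-1$ on the other.

Write $\mathbb Q^\Omega=W_+\oplus W_-$, where $W_+$ consists of the functions constant on blocks and $W_-$ of those summing to zero on each block. As a representation of $\langle\pi\rangle$, the space $W_-$ is regular. It is thus the sum of $\mathbb Q\varepsilon$ and one irreducible rational representation. So the $G$-translates of $\varepsilon$ span either $\mathbb Q\varepsilon$ or $W_-$. If they span $\mathbb Q\varepsilon$, the two cycles are blocks and the previous case applies.

Suppose they span $W_-$. An equivariant endomorphism of $W_-\otimes\mathbb C$ preserves the line of $\pi$-fixed vectors, so it is a scalar. Thus $W_-$ is irreducible over $\mathbb C$. It does not occur in $W_+$, which has the same dimension and contains the constants. Counting equivariant linear maps, we find that $G$ has exactly one more orbital than $\bar G$.

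The overgroup $S_2\wr\bar G^{(2)}$ has the same number of orbitals, so it equals $G$. In particular $\bar G$ is 2-closed and tame. Given a match, Lemma 1(b) supplies a permutation of the blocks. We lift it separately on each block so that it respects colors and takes $u$ to $u'$. ∎

### 5.2 The remaining dimensions

We now give a transitive 2-closed group that is not first order universal in every other degree covered by Theorem 2. Each group below is the full group of permutations preserving some binary relations, so it is 2-closed.

**Degrees 8, 12 and 15.** Let $\mathrm{SL}_2(3)$ act on the eight nonzero vectors of $\mathbb F_3^2$. It is the full group preserving $\det(v,w)$, since by Cramer's rule a permutation preserving determinants is linear. Modulo $\pm1$ it induces $A_4$ on four points. The full symmetry group of the icosahedron is the group preserving inner products between its twelve vertices. Modulo $\pm1$ it induces a 2-transitive group of order $60$ on six axes. Neither quotient is 2-closed, so Lemma 1(d) applies. For degree $15$ we use the example of Pál (2026).

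**Grids.** Let $S_a\times S_b$ act on an $a\times b$ grid, preserving the relations "same row" and "same column". Two colorings with equal color counts form a match if the color of a cell determines the multisets in its row and column, by one rule for both.

For $a,b\ge4$ we use a standard failure of color refinement. Fill a $4\times4$ corner with the biadjacency matrix of an 8-cycle in $c$, and of two 4-cycles in $c'$. Give each of the other three rectangles its own new color. This is a match, and the two graphs are not isomorphic.

For $a=3$ and $b\ge6$, fill six columns with the six orderings of three colors in $c$, and with the three cyclic orderings, each twice, in $c'$. Give the other cells a fourth color. This is a match, and only $c'$ repeats a three-colored column.

In both cases Proposition 1 shows that the group is not first order universal.

**Projective spaces.** Let $p=(r^k-1)/(r-1)$ be a projective prime other than $7$ and $13$. For $p=31$ take $r=5$ and $k=3$. Since $p$ is prime, so is $k$. There is then an integer $j$ with $2j\le k$ and $s:=r^j\ge5$: take $j=1$ for $r\ge5$, $j=2$ for $r=3,4$, and $j=3$ for $r=2$.

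Let $G$ be the automorphism group of the incidence graph of points and hyperplanes of the projective space of $V=\mathbb F_r^k$. It is transitive of degree $2p$. Its orbitals are determined by equality, sameness of type, and incidence. Its type-preserving elements come from semilinear maps.

Identify a $2j$-dimensional subspace $U\le V$ with $\mathbb F_s^2$, and let $U_0,\dots,U_s$ be its one-dimensional $\mathbb F_s$-subspaces. Every $\mathbb F_r$-linear functional on $U$ is the trace of an $\mathbb F_s$-linear one. So a hyperplane not containing $U$ contains exactly one $U_i$. Define $c$ to have the following classes, omitting empty ones:

- the points in $U_i$, for each $i$, and the points outside $U$;
- the hyperplanes containing $U_i$ but not $U$, for each $i$, and the hyperplanes containing $U$.

These are the orbits of the group of linear maps that act on $U$ as $\mathbb F_s$-scalars, so $(c,c)$ is a match. The group $\mathrm{GL}_2(s)$, extended to $V$, is 2-transitive on the indices. Hence the incidence counts between classes depend on the indices only through their equality. Exchanging two indices in the names of the colors therefore gives a match $(c,c')$.

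If $c=c'\circ g$, some additive bijection of $U$ exchanges two of the $U_i$ and fixes the others. Choose coordinates in which it fixes both axes and the diagonal. It then has the form $(x,y)\mapsto(\alpha(x),\alpha(y))$. It fixes the line $y=\lambda x$ exactly when $\alpha$ commutes with multiplication by $\lambda$. These $\lambda$ form an additive subgroup of $\mathbb F_s$ of size $s-2$, which is impossible for $s\ge5$.

*Proof of Theorem 2.* The positive cases follow from Theorem 1 and Proposition 3. The last construction covers twice a projective prime, apart from $14$ and $26$. Now let $n$ be composite, not twice a prime, and different from $8,9,12,15$. If $3\mid n$, then $n=3b$ with $b\ge6$. Otherwise either $n=4b$ with $b\ge4$, or $n$ has at least two prime factors that are at least $5$, counted with multiplicity. A grid example applies in each case. ∎

## 6 Universality for shifts and dilations

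In Theorem 3, the implication (a)⇒(b) follows from Lemma 1(d) and the necessity of 2-closedness.

For (b)⇒(c), let $q$ be bad. If $q$ is prime, $\mathrm{Aff}(q,H)$ is a proper 2-transitive subgroup of $S_q$. If $q=p^k$ is odd with $k\ge2$, add $q/p$ to the multiples of $p$ and fix all other points. This changes only differences that are units, and multiplies them by powers of $1+q/p$. If $q$ is even, add $q/2$ to the multiples of $4$. The differences that change are multiplied by $1+q/2$ or $1+q/4$, both of which lie in $H_q$. These two permutations preserve all orbitals. They are not affine, since they fix $1$ and $2$ but move $0$.

It remains to show that (c) implies tameness. We treat (i) powers of two, (ii) odd prime powers, (iii) products of these groups, and (iv) general $H$.

### 6.1 Proof of Theorem 3

**Part (i).** Powers of two reduce to cyclic and dihedral groups. The details are in the appendix.

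**Lemma 4.** *If $q$ is a power of two and is not bad, then $\mathrm{Aff}(q,H)$ is tame.*

**Part (ii).** Let $q=p^k$ be odd with no bad divisor, and write $H$ for $H_q$. The order $d=|H|$ is prime to $p$, because $1+q/p$ generates the only subgroup of order $p$ when $k\ge2$. Hence $d<p$, and distinct elements of $H$ differ by a unit.

Let $P\le\mathbb Z_q$ be the subgroup of order $p$. Call a coloring *periodic* if it is constant on the cosets of $P$. We use the following observation.

> $(*)$ Suppose $\mathrm{Aff}(q,H)$ is tame, $(c,c)$ is a match, and $c$ is not periodic. Then all classes of $c$ have size at most $d$, and some class is a single point.

Indeed, $K_c$ contains no nonzero shift, so it embeds in $H$. Its order is invertible modulo $q$, so it fixes the average of any orbit. Its orbits are the classes of $c$.

**Lemma 5.** *If $q=p^k$ is odd and has no bad divisor, then $\mathrm{Aff}(q,H)$ is tame.*

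*Proof.* For $k=1$ the group is $S_3$ or is covered by Proposition 2. Let $k\ge2$, argue by induction, and take quotients by $P$. By Lemma 1(c) we need only consider matches in which $c$ is not periodic.

*Step 1: some color occurs only once.* Choose a coset of $P$ on which $c$ is not constant. By Lemma 1(a) and $(*)$ for $\mathbb Z_p$, some color occurs exactly once on that coset. Let $C$ be its class in $\mathbb Z_q$. By Lemma 1(b), $C$ meets every coset of $P$ at most once, and its image is a class of $\bar c$.

We claim that $\bar c$ is not periodic on $\mathbb Z_{q/p}$. Otherwise, restrict to a coset of the subgroup of order $p^2$ that meets $C$, and identify it with $\mathbb Z_{p^2}$. There $C$ becomes a class $C_0$ with exactly one element in each residue class modulo $p$. For $v\in C_0$ and $h\in H$, let $s_h(v)\in C_0$ be the element congruent to $v+h$, and put
$$S(v)=\sum_{h\in H}h^{-1}\bigl(s_h(v)-v\bigr)\in\mathbb Z_{p^2}.$$
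Each term is $1$ modulo $p$. The number of terms equal to a given $y\equiv1\pmod p$ is $|C_0\cap(v+yH)|$, which does not depend on $v\in C_0$. So $S(v)=S$ is constant, and $S\equiv d\pmod p$. Each $s_h$ permutes $C_0$, so summing over $v$ gives $pS=0$ in $\mathbb Z_{p^2}$. This contradicts $p\nmid d$ and proves the claim.

By $(*)$ for the quotient, $|C|\le d<p$, and some coset $z+P$ has a unique quotient color. Suppose $c$ is constant on $z+P$. Take $v\in C$; then $v\notin z+P$. The $p$ sets $z'+(v-z)H$, for $z'\in z+P$, are pairwise disjoint. One of them meets $C$, so all of them do, contradicting $|C|<p$. Hence $c$ is not constant on $z+P$. Some color occurs once there, and it occurs on no other coset.

*Step 2: finding $g$.* Shift both colorings so that this color is at $0$. The orbital containing $(v,0)$ shows that
$$c(v)=c'(v')\ \Longrightarrow\ v'\in Hv. \tag{2}$$
Let $c(u)=c'(u')$. First suppose $u\notin P$, and write $u'=hu$. By induction some $\bar g$ takes $\bar u$ to $\bar u'$ and satisfies $\bar c=\bar c'\circ\bar g$. It fixes $\bar0$, so it is multiplication by $h$.

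For $v\notin P$, the coset $hv+P$ thus contains a point whose $c'$-color is $c(v)$. By (2) this point is $hv$. In particular $c(1)=c'(h)$. For $v\in P$, the set $1+(v-1)H$ contains $v$, so $h+(v-1)H$ contains a point whose $c'$-color is $c(v)$. By (2) this point lies in $P$, so it is $h+(v-1)h=hv$. We have shown that $c(v)=c'(hv)$ for all $v$.

Now suppose $u\in P$. The set $u+(1-u)H$ contains $1$, so $c'(w)=c(1)$ for some $w=u'+(1-u)h$ with $h\in H$. By (2), $u'\in P$ and $w\in H$. Reducing modulo $p$ gives $w=h$, and therefore $u'=hu$. The previous case, applied to $c(1)=c'(h)$, completes the proof. ∎

**Part (iii).**

**Lemma 6.** *Let $G_1=\mathrm{Aff}(q,H)$ be as in Lemma 5. Let $G_2$ be a transitive tame group on $Y$ of order prime to $p$. Then $G_1\times G_2$ is tame on $\mathbb Z_q\times Y$.*

*Proof.* We use induction on $q$, starting with $q=1$. Lemma 1 applies to the *rows* $\mathbb Z_q\times\{y\}$ and the *columns* $\{t\}\times Y$, both as blocks and as orbits of normal subgroups. If all rows of $c$ are periodic, use Lemma 1(c) and induction.

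Otherwise, by $(*)$, some color occurs exactly once in some row. Its class $C$ meets every row at most once. The rows it meets form a class of the quotient coloring of $Y$, hence an orbit of a subgroup of $G_2$. So $p\nmid|C|$.

It follows that the number of points of $C$ in column $t$ is not a periodic function of $t$. By $(*)$ for the quotient coloring of $\mathbb Z_q$, some column has colors that occur in no other column. Shift both colorings so that this is column $0$.

Let $c(t_0,y_0)=c'(t_0',y_0')$. Tameness on these two rows gives an element of $G_1$, which must fix $0$. So there is $h\in H$ with $ht_0=t_0'$ and $c(t,y_0)=c'(ht,y_0')$ for all $t$. Tameness on columns $1$ and $h$ gives $g\in G_2$ with $g(y_0)=y_0'$ and $c(1,y)=c'(h,gy)$ for all $y$.

For each $y$, tameness now gives an element of $G_1$ that carries row $y$ of $c$ to row $gy$ of $c'$ and takes $1$ to $h$. It fixes $0$, so it is multiplication by $h$. Hence $c(t,y)=c'(ht,gy)$ everywhere. ∎

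Assume (c), and let $\hat G=\prod_q\mathrm{Aff}(q,H)$, where $q$ runs over the maximal prime powers dividing $n$. Add the factors in increasing order of their primes. All prime divisors of the order of the product built so far are smaller than the next prime. Lemmas 4–6 therefore show that $\hat G$ is tame.

**Part (iv).** By the Chinese remainder theorem, $\hat G$ is a group of affine maps of $\mathbb Z_n$ containing $G=\mathrm{Aff}(n,H)$. Let $(c,c')$ be a match for $G$ with $c(u)=c'(u')$. By Lemma 1(c) and induction on $n$, we may assume that no nonzero shift preserves $c$.

The pair is also a match for $\hat G$. So some $g(t)=at+b$ in $\hat G$ satisfies $g(u)=u'$ and $c=c'\circ g$. We show that $a\in H$.

Let $K$ be the stabilizer of $c$ in $\hat G$. Its orbits are the classes of $c$, and its elements have distinct linear parts. With $\omega=e^{2\pi i/n}$, the function $t\mapsto\sum_{\kappa\in K}\omega^{\kappa(t)}$ therefore has the form $\psi\circ c$ and has a nonzero Fourier coefficient at frequency $1$.

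Let $\Pi$ be the projection onto the frequencies in $H$. It commutes with $G$, so it is a complex linear combination of the $A_R$. By (1), there is a function $\psi_1$ with
$$\Pi(\psi\circ c)=\psi_1\circ c\ne0,\qquad \Pi(\psi\circ c')=\psi_1\circ c'.$$
Both functions have all their frequencies in $H$. The first is the second composed with $g$, and this composition multiplies frequencies by $a$. Hence $a\in H$, and $G$ is tame. ∎

### 6.2 Examples

**Three weights per filter.** Let $H$ be the nonzero squares modulo a prime $p\ge5$. A filter has one weight at zero, one on the squares and one on the non-squares. These networks are universal with $p$ positions per channel. The regular layer used by Ravanbakhsh (2020) has $p(p-1)/2$ positions.

**All dilations.** The full affine group of $\mathbb Z_n$ is first order universal exactly when $n$ divides $12$.

## 7 Conclusion

For transitive groups of degree $n>26$, we have determined when 2-closedness decides first order universality: $n$ must be a prime or twice a non-projective prime. For shifts and dilations of any length, the same test is exact once it is applied modulo each prime power divisor.

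We have not decided the degrees $9,10,14,22,26$, each of which is a finite problem by Proposition 1. We also give no rates of approximation, and it would be useful to know how the depth and the number of channels must grow. Finally, one may ask for an analogue of Theorem 3 for all groups containing the cyclic shifts.

## Appendix A. Proofs

**Proof of Proposition 1.** Let $(c,c')$ be a match, and name its colors by distinct real numbers. Equivariant linear maps are combinations of the $A_R$, and biases are constant on orbits. By (1) and induction, each hidden channel equals $\psi\circ c$ on input $c$ and $\psi\circ c'$ on input $c'$, for one function $\psi$. The invariant layer sees only sums over orbits, and these agree. So $F(c)=F(c')$ for every network. Continuous invariant functions separate orbits, so universality forces $c=c'\circ g$ for some $g\in G$.

Conversely, assume the condition on matches, and let $x,x'$ be inputs that no network separates. Put $c_0=x$ and
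$$c_{j+1}(u)=\bigl(c_j(u),\ (c_j[R(u)])_R\bigr),$$
and define $c_j'$ from $x'$ in the same way. We claim that for each $j$ and each vector-valued function $\psi$ on the colors, some equivariant network outputs $\psi\circ c_j$ on $x$ and $\psi\circ c_j'$ on $x'$.

Perceptrons with one hidden layer interpolate any function on a finite set, since a dense subspace of a finite-dimensional space is the whole space. Applying one at each position proves the claim for $j=0$. For the inductive step, compute the indicators of the current colors, apply all the $A_R$, and interpolate again.

Summing indicators over $\Omega$ shows that $c_j$ and $c_j'$ use the same colors. For large $j$, their joint partition of two copies of $\Omega$ stops refining, and then $(c_j,c_j')$ is a match. Hence $x=x'\circ g$ for some $g\in G$.

So the outputs of the invariant layers separate orbits. By the Stone–Weierstrass theorem on the orbit space, polynomials in finitely many such outputs approximate every continuous invariant function on a compact set. Run the corresponding networks in parallel channels, padding the shorter ones with approximations of the identity. The final MLP approximates the polynomial. ∎

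**Proof of Lemma 3.** We may assume $e\ge2$, so that $\nu+1<p$. Let $f$ be the polynomial, and let $Q(y)$ be the monic polynomial of degree $\nu+1$ whose roots are its values. Then $Q(f)=(t^p-t)U$ with $U$ monic of degree $e-1$. Differentiating and multiplying by $U$ gives
$$Q'(f)\,f'U-Q(f)\,U'+U^2=0.$$
Write $f'U=Xf+Y$ and $U^2=X_1f+Y_1$, with $X,Y,X_1,Y_1$ of degree below $e$. Expansions in powers of $f$ with coefficients of degree below $e$ are unique. Hence, identically in $y$,
$$Q'(y)(Xy+Y)-Q(y)U'+X_1y+Y_1=0.$$
The coefficient of $y^{\nu+1}$ gives $(\nu+1)X=U'$. Since $\nu\ge2$, the coefficient of $y^\nu$ shows that $Y$ is a scalar multiple of $U'$. So for some $\gamma\in\mathbb F_p$,
$$(\nu+1)\frac{f'}{f-\gamma}=\frac{U'}{U}. \tag{3}$$
All multiplicities are below $p$, so $U$ and $f-\gamma$ have the same roots in the algebraic closure.

For any value $\gamma'\ne\gamma$ of $f$, the polynomial $f-\gamma'$ is thus coprime to $U$. It divides $t^p-t$ and has $e$ roots in $\mathbb F_p$. Since $p=e\nu+1$, the value $\gamma$ is taken exactly once, say at $a$, and $f-\gamma=(t-a)U$. A root other than $a$ would have the same multiplicity $\mu$ in $U$ and $f-\gamma$. Taking residues in (3) would give $\nu\mu\equiv0\pmod p$, which is impossible. So $f-\gamma=(t-a)^e$. ∎

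**Proof of Lemma 4.** Write $H$ for $H_q$. For $q\le4$ the group is cyclic or dihedral, so let $q\ge8$. The units congruent to $1$ modulo $4$ form a cyclic group. Since $q$ is not bad, $H$ meets this group inside $\{1,1+q/2\}$. Let $G_0$ be the parity-preserving subgroup of $\mathrm{Aff}(q,H)$. By Lemma 2 it suffices to show that $G_0$ is tame.

Suppose $1+q/2\notin H$. Then $H$ is trivial, $\{\pm1\}$, or $\{1,-1+q/2\}$. The first two cases are cyclic and dihedral. In the third, adding $q/4$ to the odd residues conjugates $G_0$ to the corresponding subgroup of the dihedral group, which is tame by Lemma 2.

Suppose $1+q/2\in H$. Then either $H_{q/2}$ is trivial, or $q\ge16$ and $H_{q/2}=\{1,s\}$ with $s\equiv-1\pmod{q/4}$. By the previous case, $\mathrm{Aff}(q/2,H)$ is tame.

Let $\Omega_0,\Omega_1$ be the even and odd residues. Let $\eta_i$ add $q/2$ on $\Omega_i$ and fix the other points. Then $N=\langle\eta_0,\eta_1\rangle$ is normal in $G_0$. The quotient action $\bar G_0$ is the parity-preserving subgroup of $\mathrm{Aff}(q/2,H)$, so it is tame. The group $J_i$ induced on $\Omega_i$ is a copy of $\mathrm{Aff}(q/2,H)$, so it is tame too. It acts on the cycle $\bar\Omega_i$ of length $q/4$ with kernel $\langle\eta_i\rangle$, as a cyclic group or, when $q\ge16$, possibly as a dihedral group.

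Fix a match for $G_0$, and let $K_i\le J_i$ be the stabilizer of $c|_{\Omega_i}$. Its orbits on $\bar\Omega_i$ are the classes of $\bar c$. If $\eta_i\notin K_i$, then $K_i$ contains no nonzero shift. It is then trivial, or has order two and acts on $\bar\Omega_i$ by a reflection.

*Claim.* Every $\bar g\in\bar G_0$ with $\bar c=\bar c'\circ\bar g$ has a lift $g$ with $c=c'\circ g$.

To prove this we may assume $\bar g=1$. If $\eta_i\in K_i$, then $c=c'$ on $\Omega_i$. Otherwise write $c'=c\circ g_i$ on $\Omega_i$, with $g_i\in J_i$. Since $\bar c=\bar c'$, the element $g_i$ preserves every $K_i$-orbit on $\bar\Omega_i$. A symmetry of a cycle of length at least four that preserves every orbit of a reflection is that reflection or the identity. So, whether or not $K_i$ is trivial, $g_i\in K_i\langle\eta_i\rangle$. Hence $c'$ equals $c$ or $c\circ\eta_i$ on $\Omega_i$, and a suitable element of $N$ proves the claim.

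Finally, let $c(u)=c'(u')$ with $u,u'\in\Omega_i$. If $\eta_i\in K_i$, use tameness of $\bar G_0$ to choose $\bar g$ as in the claim with $\bar g(\bar u)=\bar u'$. Lift it and, if necessary, compose with $\eta_i$.

Otherwise choose $g_i\in J_i$ with $g_i(u)=u'$ and $c=c'\circ g_i$ on $\Omega_i$. Choose $y\in\bar\Omega_i$ with trivial stabilizer in $K_i$. Tameness of $\bar G_0$ and the claim give $g\in G_0$ with $c=c'\circ g$ and $g(y)=g_i(y)$. Then $g_i^{-1}g|_{\Omega_i}$ lies in $K_i$ and fixes $y$, so it is the identity. Thus $g(u)=u'$. ∎
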